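# Inverse-Ackermann Regret of Deterministic Mechanisms in Repeated Delegated Choice with Fixed Utilities

Claude

*Autonomous unpublished manuscript*

## Abstract

In the repeated delegated choice problem of Hajiaghayi, Mahdavi, Rezaei and Shin (AAAI'24), a principal commits to a mechanism and then, for $T$ rounds, selects among solutions proposed by a selfish agent. We determine the minimax regret when the solutions have fixed utilities, positive for the agent, and the agent strategizes with a known discount factor $\gamma$. For deterministic mechanisms it is $\Theta(\min\{T,\,T_\gamma+\alpha(T)\})$, where $T_\gamma=1/(1-\gamma)$ and $\alpha$ is the inverse Ackermann function. For randomized mechanisms it is $\Theta(\min\{T,T_\gamma\})$. The lower bounds hold even if all utilities lie in $[1/2,1]$ and ties favor the principal. The matching mechanisms let the agent submit several solutions in the first round. With one proposal per round, we obtain regret $O(T_\gamma+\log\log T)$. No upper bound depends on how small the agent's utilities are, which refutes two lower bounds stated in the original paper.

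## 1 Introduction

A principal who delegates a choice can evaluate the solutions that her agent proposes, but she cannot see the ones he keeps back (Armstrong and Vickers, 2010; Kleinberg and Kleinberg, 2018). Repetition gives him a further reason to keep them back: once he has shown a solution, she may demand it forever.

Consider a firm that hires through a staffing agency every week. The agency has a worker who is slightly better for the firm than the usual one, and slightly less profitable for the agency. To learn of this worker, the firm must reward the disclosure. Without side payments, it can do so only through its schedule of whom to hire and when to hire nobody. The schedule must also leave room for further rewards, because the agency may have a still better worker.

Hajiaghayi et al. (2024) formalized this interaction as *repeated delegated choice*. For fixed utilities and a $\gamma$-discounting agent whose $K$ solutions are each worth more than $y_{\min}$ to him, they proved the regret bounds
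$$O\big(KT_\gamma\log(T_\gamma/y_{\min})\big)\qquad\text{and}\qquad O\big(T_\gamma\log(T_\gamma/y_{\min})+\log T\big).$$
We ask how far these can be improved. In particular, can the regret be bounded independently of both $K$ and $T$?

| Mechanisms | Lower bound | Upper bound |
|---|---|---|
| Deterministic | $\Omega(T_\gamma+\alpha(T))$ | $O(T_\gamma+\alpha(T))$ |
| Deterministic, single-proposal | $\Omega(T_\gamma+\alpha(T))$ | $O(T_\gamma+\log\log T)$ |
| Randomized | $\Omega(T_\gamma)$ | $O(T_\gamma)$ |

*Table 1: Our bounds for fixed utilities, positive agent utilities, known $\gamma$, unrestricted $K$, and $T\ge\max\{4,T_\gamma\}$.*

**Our contributions.** All results concern fixed utilities that are positive for the agent, and a known $\gamma$. Table 1 lists them, and the proofs are in the appendix.

For deterministic mechanisms, the answer to the question is no. Every such mechanism has regret that is unbounded as $K$ and $T$ grow, for each fixed $\gamma$ and with all utilities in $[1/2,1]$ (Theorem 3.2). The growth that we prove is of order $\alpha(\min\{K,T\})$, and this rate is exact. We match it with a mechanism in the general model of Hajiaghayi et al., in which the agent may submit a set of solutions (Theorem 3.3). In that model, one biased coin toss removes the inverse Ackermann term (Theorem 4.1).

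Hajiaghayi et al. also state two lower bounds. The first is $\Omega(T)$ when $y_{\min}\le e^{-T}$. The second is $\Omega(dT)$ for instances whose principal utilities are spaced at most $d$ apart. For fixed $\gamma$ and $d$, and a utility-maximizing agent with positive utilities, both are false. A single-proposal threshold mechanism already has regret $O(T_\gamma+\log\log T)$, with no assumption on $y_{\min}$ or on the spacing (Theorem 3.4).

### 1.1 Related Works

**Delegation.** Guo and Shmaya (2023) minimize worst-case regret in one-shot project choice, using lotteries over proposed projects to reward disclosure. Gan and Li (2026) study screening when the agent can conceal options. They show that incentive compatibility amounts to the agent's promised utility being monotone under inclusion. We use this monotonicity throughout. Lotteries make their feasible payoff sets convex, whereas our lower bound comes from the discreteness of deterministic schedules.

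**Repeated delegation.** Rewarding an agent with future discretion is a familiar idea in economics (Li et al., 2017; Lipnowski and Ramos, 2020). The closest work to ours is Hajiaghayi et al. (2024), whose bounds are the best we know of for the setting studied here. We do not address their stochastic setting.

**Stackelberg games and pricing.** Posted pricing against a myopic buyer with a fixed value has regret $\Theta(\log\log T)$ (Kleinberg and Leighton, 2003). For a discounting buyer, Amin et al. (2013) prove an $\Omega(T_\gamma)$ bound. Mohri and Muñoz Medina (2014) and Drutsa (2017) deter lying with penalty rounds, and Haghtalab et al. (2022) do so with delays. Zuo (2026) obtains regret $\Theta(T_\gamma)$ with menus of fractional allocations, and Theorem 4.1 is an analogue for delegation.

**Controlled bad sequences.** Sequences that avoid the conclusion of Dickson's lemma, and whose entries grow at a controlled rate, have Ackermannian maximum length (McAloon, 1984; Figueira et al., 2011). Lemmas A.1 and B.1 adapt the decomposition argument and the lexicographic construction of Figueira et al. We prove both lemmas because we need bounds that are uniform in the dimension. Our contribution is to show that such sequences govern the regret of delegation, from below and from above.

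## 2 Problem Setup

An instance is a finite nonempty set $A$ of at most $K$ solutions, where $K\in\{2,3,\dots,\infty\}$. Solution $a$ gives utility $X_a\in[0,1]$ to the principal and $Y_a\in(0,1]$ to the agent. The null outcome $\perp$ gives both of them $0$. The principal knows $T$, $K$ and $\gamma\in(0,1)$, and only the agent knows $A$.

**Mechanism and agent's policy.** In each round, the agent submits a subset of $A$. The principal sees the utilities of the submitted solutions and selects one of them or $\perp$. She follows a history-dependent *mechanism*, to which she commits in advance.

We call a sequence of outcomes $\pi=(\pi_1,\dots,\pi_T)$ a *plan*. A policy of the agent is *optimal* if it maximizes the expectation of
$$U(\pi)=\sum_{t=1}^T\gamma^{t-1}Y_{\pi_t}.$$
An agent with more solutions can copy any policy of an agent with fewer, which gives the following.

**Observation 2.1.** *Under any mechanism, if $A'\subseteq A$, then the agent's optimal utility on $A$ is at least his optimal utility on $A'$.*

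**Single-proposal mechanism.** In a single-proposal mechanism, the principal announces an eligible set in each round. The agent submits at most one solution, which is selected if it is eligible. We write $E_\tau=\{a:X_a\ge\tau\}$ for a threshold set. The reduction to this class in Hajiaghayi et al. (2024) starts from a given policy of the agent. It does not produce one mechanism for all instances, and we do not use it.

**Stackelberg regret.** With fixed utilities, the best eligible set earns $X^*=\max_{a\in A}X_a$ per round. The regret is therefore
$$TX^*-\mathbb E\sum_{t=1}^T X_{\pi_t}.$$
The minimax regret of a class of mechanisms is the infimum, over the class, of the worst regret over instances and optimal policies. Our upper bounds hold for every optimal policy. Our lower bounds hold even for the optimal policy that the principal likes best.

**Weights and blocks.** The *weight* of a set $P$ of rounds is $w(P)=\sum_{t\in P}\gamma^{t-1}$. Put
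$$m=\lceil 3T_\gamma\rceil,\qquad q=\gamma^m\le e^{-3}<1/16.$$
For $b\ge0$, *block* $b$ consists of rounds $bm+1,\dots,(b+1)m$. It has weight $Wq^b$, where $W$ is the weight of block $0$. Blocks $b,b+1,\dots$ together weigh less than $2Wq^b$.

**Inverse Ackermann function.** Let $F_1(n)=2n$ and $F_{r+1}(n)=F_r^{(n)}(1)$, where the superscript denotes iteration. Thus $F_2(n)=2^n$, and $F_3(n)$ is a tower of $n$ twos. Define
$$\alpha(n)=\min\{r\ge2:F_r(3)\ge n\}.$$
The value $F_r(n)$ is increasing in $n$ and nondecreasing in $r$. We also use the standard facts $F_r(2)=4$, $F_r(3)\ge r$, and
$$F_{r+1}(n)=F_r\big(F_{r+1}(n-1)\big),\qquad F_{r+2}(3)=F_r\big(F_{r+1}(3)\big).\tag{2.1}$$

## 3 Deterministic Mechanisms

Our main result is the following.

**Theorem 3.1.** *In the model of Section 2, for all $T\ge1$, $K\ge2$ and $\gamma\in(0,1)$, the minimax regret of deterministic mechanisms is*
$$\Theta\Big(\min\big\{T,\ T_\gamma+\alpha(\min\{K,T\})\big\}\Big),$$
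*with absolute implied constants.*

The term $T_\gamma$ is needed even with randomization, and we return to it in Section 4. Here we explain the other term.

### 3.1 Lower Bound

**Theorem 3.2.** *Let $R\ge\max\{5,T_\gamma\}$ be an integer. Suppose that a deterministic mechanism has regret at most $R$, under some optimal policy, on every instance with at most $K$ solutions and utilities in $[1/2,1]$. Then $\alpha(\min\{K,T\})\le4R+6$.*

The hard instances are nested. Each added solution is slightly better for the principal and slightly worse for the agent. The agent's losses lie on widely separated scales, so rearranging the earlier solutions cannot repay him for a new one. The principal can repay him only by cancelling or postponing rounds in which she selects $\perp$.

Regret $R$ permits only $2R$ such rounds. Read from the largest instance to the smallest, these sets of rounds must keep gaining weight, and each gain must occur early enough. The length of such a sequence is at most Ackermannian in $R$.

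The argument does not need exponentially fine utilities. Take $K=\lfloor(\log_2T)^{1/3}\rfloor$, for which $\alpha(K)=\alpha(T)-O(1)$. For fixed $\gamma$, the solutions in our construction then differ by at least $T^{-O(1)}$ in each coordinate.

### 3.2 A Matching Mechanism

**Theorem 3.3.** *In the model of Section 2, there is a deterministic mechanism with regret at most $166\lceil3T_\gamma\rceil+2\alpha(\min\{K,T\})$. The agent needs to submit more than one solution only in round $1$.*

In round $1$ the agent submits a list of solutions, which determines a plan. We arrange that appending a solution that is noticeably better for the principal always strictly helps the agent.

To do so, we divide the principal's utilities into nested windows of width $4^{-j}$. Apart from reward rounds, the agent is held to a window of width $4^{-j}$ from about round $2^jT_\gamma$ onward. Moving to a higher window earns him a swap between two submitted solutions from the enclosing window, which costs the principal little.

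This reward is too small if the new solution's agent utility lies far outside the range spanned by those two. The reward must then come from a coarser window, and ultimately from rounds with outcome $\perp$. It must also match a scale that is not known in advance. We supply it with a counter that has $N$ states, each described by at most $\alpha(N)$ positions in time. The counter is a long sequence of the kind that the lower bound limits.

### 3.3 Single-Proposal Mechanisms

Theorem 3.2 applies in particular to single-proposal mechanisms. For this class we prove a weaker upper bound.

**Theorem 3.4.** *In the model of Section 2, for $T\ge4$, there is a deterministic single-proposal mechanism with regret $O(T_\gamma+\log\log T)$. It announces only threshold sets and the empty set.*

This contradicts the $\Omega(T)$ and $\Omega(dT)$ bounds of Hajiaghayi et al. (2024). Their common proof assumes that, after seeing the better of two solutions, the principal never accepts the worse one again. A principal with commitment can promise to keep accepting it for a while. The value of this promise scales with the agent's gain from concealment, so $y_{\min}$ drops out.

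## 4 Randomized Mechanisms

A lottery lets the principal adjust the agent's utility continuously, and the obstruction of Section 3.1 disappears.

**Theorem 4.1.** *In the model of Section 2, the minimax regret of randomized mechanisms lies between $\min\{T,T_\gamma\}/10$ and $\min\{T,\lceil3T_\gamma\rceil\}$. The lower bound uses at most two solutions, with utilities in $[1/2,1]$.*

## 5 Conclusion

With fixed utilities and a known discount factor, the optimal regret of deterministic delegation is unbounded, but grows only as the inverse Ackermann function of the horizon. Two questions remain. For single-proposal mechanisms and fixed $\gamma$, we leave a gap between $\alpha(T)$ and $\log\log T$. We have also not determined the optimal regret when the principal does not know $\gamma$.

## References

- K. Amin, A. Rostamizadeh, and U. Syed. Learning prices for repeated auctions with strategic buyers. *NeurIPS*, 2013.
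- M. Armstrong and J. Vickers. A model of delegated project choice. *Econometrica*, 2010.
- A. Drutsa. Horizon-independent optimal pricing in repeated auctions with truthful and strategic buyers. *WWW*, 2017.
- D. Figueira, S. Figueira, S. Schmitz, and Ph. Schnoebelen. Ackermannian and primitive-recursive bounds with Dickson's Lemma. *LICS*, 2011.
- T. Gan and Y. Li. Screening for choice sets. arXiv:2601.15580, 2026.
- Y. Guo and E. Shmaya. Regret-minimizing project choice. *Econometrica*, 2023.
- N. Haghtalab, T. Lykouris, S. Nietert, and A. Wei. Learning in Stackelberg games with non-myopic agents. *EC*, 2022.
- M. Hajiaghayi, M. Mahdavi, K. Rezaei, and S. Shin. Regret analysis of repeated delegated choice. *AAAI*, 2024. arXiv:2310.04884.
- J. Kleinberg and R. Kleinberg. Delegated search approximates efficient search. *EC*, 2018.
- R. Kleinberg and T. Leighton. The value of knowing a demand curve: Bounds on regret for online posted-price auctions. *FOCS*, 2003.
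- J. Li, N. Matouschek, and M. Powell. Power dynamics in organizations. *American Economic Journal: Microeconomics*, 2017.
- E. Lipnowski and J. Ramos. Repeated delegation. *Journal of Economic Theory*, 2020.
- K. McAloon. Petri nets and large finite sets. *Theoretical Computer Science*, 1984.
- M. Mohri and A. Muñoz Medina. Optimal regret minimization in posted-price auctions with strategic buyers. *NeurIPS*, 2014.
- S. Zuo. The power of menus in dynamic pricing: Optimal regret and equivalence results. arXiv:2604.24093, 2026.

## A Proof of Theorem 3.2

We first bound the length of the set sequences that will arise.

**Lemma A.1.** *Let $r\ge10$, and let $P_{2r},\dots,P_n$ be sets of positive integers, each of size at most $r$. Suppose that, whenever $i<j$, the set $P_j\setminus P_i$ contains an integer at most $(i+1)^3$. Then $n<F_{2r+5}(3)$.*

*Proof.* We maintain a list of sets, called *cores*, through steps $i=2r,\dots,n$. The invariant is that, at the start of step $i$, each of $P_i,\dots,P_n$ contains a listed core. Initially the only core is $\emptyset$.

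In step $i$, remove one core $C\subseteq P_i$. If $|C|<r$, add the cores $C\cup\{t\}$ for all positive integers $t\le(i+1)^3$ outside $P_i$. If $j>i$ and $C\subseteq P_j$, then $P_j$ contains one such $t$, which also forces $|C|<r$. So the invariant is preserved.

At the start of step $i$, the list has at most $\sum_{s\le i}s^3\le i^4$ entries. Define the *rank* of a core $C$ as $r-|C|$. A step that removes a core of rank $k$ adds only cores of rank $k-1$.

**Claim.** *If $k\ge0$, $i\ge2r$ and $F_{2k+1}(i)\le n+1$, then some step in $[i,F_{2k+1}(i))$ removes a core of rank at least $k$.*

For $k=0$, step $i$ does so. Assume the claim for $k$. Write $\varphi=F_{2k+1}$, and suppose that $F_{2k+3}(i)\le n+1$. Since $i\ge20$, we have $i^4+i+1\le2^{i-1}\le F_{2k+3}(i-1)$. Using $i\le\varphi^{(i)}(1)$ and (2.1),
$$\varphi^{(i^4+1)}(i)\le\varphi^{(i^4+i+1)}(1)=F_{2k+2}(i^4+i+1)\le F_{2k+3}(i).$$
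Hence $[i,F_{2k+3}(i))$ contains the $i^4+1$ disjoint intervals $[\varphi^{(s)}(i),\varphi^{(s+1)}(i))$ with $0\le s\le i^4$. Each of them contains a removal of rank at least $k$.

If no step in $[i,F_{2k+3}(i))$ removed a core of rank above $k$, then none would create a core of rank $k$. More than $i^4$ such cores would then have been present at the start of step $i$, which is impossible. This proves the claim.

No core has rank $r+1$. The claim with $k=r+1$ and $i=2r$ therefore gives
$$n<F_{2r+3}(2r)\le F_{2r+3}\big(F_{2r+4}(3)\big)=F_{2r+5}(3).\qquad\square$$

*Proof of Theorem 3.2.* Let $n=\min\{K,\lfloor\sqrt T\rfloor\}$. We show that
$$n<F_{4R+5}(3).\tag{A.1}$$
This is immediate if $n<4R$. Otherwise, for $4R\le i\le n$, define a solution $a_i$ by
$$X_{a_i}=\frac12+\frac{2R}{i},\qquad Y_{a_i}=1-\gamma^{i^3}.$$
Both utilities lie in $[1/2,1]$, since $i\ge4R\ge T_\gamma$ and $\gamma\le e^{-1/T_\gamma}$.

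Let $A_i=\{a_i,\dots,a_n\}$, and fix an optimal policy on $A_i$ with regret at most $R$. We may take it to be pure, because a mixed optimal policy is an average of pure optimal ones. Let $U_i$ be the agent's resulting utility, and let $P_i$ be the set of rounds with outcome $\perp$.

Each round of $P_i$ has regret more than $1/2$, so $|P_i|\le2R$. Each round whose outcome is not $a_i$ has regret at least $2R/(i(i+1))>R/i^2$. So $a_i$ is selected in one of the first $i^2\le T$ rounds. With $H=w(\{1,\dots,T\})$, this gives
$$U_i\le H-w(P_i)-\gamma^{i^3+i^2}.$$
For $j>i$, every solution in $A_j$ has agent utility at least $1-\gamma^{(i+1)^3}$, so
$$U_j\ge H-w(P_j)-T_\gamma\gamma^{(i+1)^3}.$$
Observation 2.1 gives $U_i\ge U_j$, and therefore
$$w(P_j)-w(P_i)\ge\gamma^{i^3+i^2}-T_\gamma\gamma^{(i+1)^3}.\tag{A.2}$$

Suppose that every element of $P_j\setminus P_i$ exceeds $(i+1)^3$. Then the left side of (A.2) is at most $T_\gamma\gamma^{(i+1)^3}$. Since $T_\gamma\le i$, we get
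$$1\le2T_\gamma\gamma^{2i^2}\le2i\,e^{-2i}<1,$$
a contradiction. So Lemma A.1 applies with $r=2R$ and proves (A.1).

Finally, by (A.1) and (2.1),
$$\min\{K,T\}\le(n+1)^2\le F_{4R+5}(3)^2\le2^{F_{4R+5}(3)}\le F_{4R+6}(3).\qquad\square$$

## B Proof of Theorem 3.3

### B.1 The counter

For distinct finite sets $Q,Q'$ of nonnegative integers, write $Q\prec Q'$ if the least element of their symmetric difference belongs to $Q'$. This is the lexicographic order on indicator vectors.

**Lemma B.1.** *For every $N\ge1$ there are sets $Q_0\prec\dots\prec Q_{N-1}$ with $|Q_i|\le\alpha(N)$ and $Q_i\subseteq\{0,\dots,i+2\}$.*

*Proof.* An *$(r,s)$-sequence* is a $\prec$-increasing sequence of sets of size at most $r$ whose term of index $i\ge0$ is contained in $\{0,\dots,s+i-1\}$. The singletons $\{s-1\},\dots,\{0\}$ form a $(1,s)$-sequence of length $F_1(s)-s$.

Suppose that for every $n\ge1$ there is an $(r,n)$-sequence of length at least $F_r(n)-n$. We build an $(r+1,s)$-sequence, starting with the single term $\emptyset$. For $f=s-1,\dots,0$ in turn, let $n$ be the current length. Take such an $(r,n)$-sequence $(V_i)$ and append the sets
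$$\{f\}\cup\{v+f+1:v\in V_i\}.$$
The set built from $V_i$ has index $n+i$, and its elements are at most $f+n+i\le s+(n+i)-1$. The order is preserved within a stage. It is also preserved between stages, because the least element $f$ decreases.

Each stage raises the length from $n$ to at least $F_r(n)$. The final length is therefore at least $F_r^{(s)}(1)=F_{r+1}(s)$. By induction, $(r,s)$-sequences of length $F_r(s)$ exist for all $r\ge2$. Take $r=\alpha(N)$ and $s=3$. $\square$

Fix these sets for $N=\min\{K,T\}$.

### B.2 The mechanism

If $T<72m$, every mechanism meets the claimed bound. Otherwise, let $J\ge1$ be the largest integer with $18\cdot4^Jm\le T$. Then $4^{-J}T<72m$.

For $0\le j\le J$, divide $[0,1]$ into $4^j$ equal intervals, the *level-$j$ windows*. Each contains its left endpoint, and only the last contains its right endpoint. The window of a solution is the one containing its $X$-value. Put
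$$q_j=q^{2^j},\qquad N_j=\min\{K,4^{J-j}\}\le N.$$

**Chains.** A *chain* is a nonempty set $S$ of at most $K$ solutions lying in distinct level-$J$ windows, listed by increasing $X$. Let $S_0=S\cup\{\perp\}$. For $j\ge1$:

- $S_j$ is the set of members of $S$ in the level-$j$ window of its last member, so $1\le|S_j|\le N_j$;
- $z_j$ is the first member of $S_j$;
- $d_j\in\{0,1,2,3\}$ is the position of that window, from the left, within its level-$(j-1)$ window.

For $j\ge0$, let $D_j$ be the largest $Y$-value in $S_j$ minus the smallest. Note that $S_0\supseteq S_1\supseteq\dots\supseteq S_J$.

**Records.** We scan the chain in order, applying the definitions above to the current prefix. Each level $j$ stores two outcomes $\ell_j,h_j$, and we write $\Delta_j=Y_{h_j}-Y_{\ell_j}$. Each level $j\ge1$ also stores a counter $i_j$.

To *record* level $j$, set $\ell_j$ and $h_j$ to members of $S_j$ with the smallest and largest $Y$-value, taking the earliest in a tie. If $j\ge1$, also set
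$$i_j=\max\big\{i\in\{0,\dots,N_j-|S_j|\}:\ D_j\le q_j^{3i-2}\Delta_{j-1}\big\}.\tag{B.1}$$

At the first member of the chain, record levels $0,\dots,J$ in this order. When a further member $a$ is appended, proceed as follows.

1. Let $g\in\{1,\dots,J\}$ be the smallest level at which $a$ and the previous member lie in different windows.
2. Call a level $j<g$ *stale* if its new value of $D_j$ satisfies $D_j=0$ or $q_j^3D_j>\Delta_j$.
3. The *pivot* is the smallest stale level, or $g$ if no level is stale. Record all levels from the pivot to $J$, in increasing order.

After each step, every level satisfies
$$\ell_j,h_j\in S_j,\qquad q_j^3D_j\le\Delta_j.\tag{B.2}$$
Indeed, a level just recorded has $\Delta_j=D_j$. Any other level is not stale, and its set $S_j$ has only grown.

Since $q_j=q_{j-1}^2$, property (B.2) at level $j-1$ gives
$$D_j\le D_{j-1}\le q_j^{-2}\Delta_{j-1}.\tag{B.3}$$
So $i=0$ always qualifies in (B.1), and the counter is well defined.

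**The plan.** The final records determine a plan $\pi(S)$. Level $j\in\{1,\dots,J\}$ uses only blocks whose index is an odd multiple of $2^j$, so different levels never collide.

- *Digit blocks.* These are blocks $21\cdot2^j$, $23\cdot2^j$ and $25\cdot2^j$. The first $d_j$ of them are filled with $h_{j-1}$, and the others with $\ell_{j-1}$.
- *Counter groups.* For $p\ge0$, the group $G_{j,p}$ consists of the first $\lceil m2^{-p}\rceil$ rounds of block $(29+2p)2^j$. Let $c_j$ be whichever of $\ell_{j-1},h_{j-1}$ is farther from $z_j$ in $Y$-value, taking $h_{j-1}$ in a tie. If $Y_{c_j}<Y_{z_j}$, the *active* groups are those with $p\in Q_{i_j}$. Otherwise only the group with $p=i_j$ is active. Active groups are filled with $c_j$.
- *Default rounds.* Every remaining round, in block $b$ say, gets $h_0$ if $b<58$. If $b\ge58$, it gets $z_j$ for the largest $j\le J$ with $29\cdot2^j\le b$.

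An active group has $p\le i_j+2\le4^{J-j}+1$. So every digit block and active group has block index at most $31\cdot2^J+4^J\le17\cdot4^J$, and lies within the horizon.

**Selection rule.** If the set $S$ submitted in round $1$ is a chain, then in each round $t$ the principal selects $\pi_t(S)$ if it is submitted, and $\perp$ otherwise. If $S$ is not a chain, she always selects $\perp$.

### B.3 Incentives

**Lemma B.2.** *If the chain $S'$ is obtained from the chain $S$ by appending a last member $a$, then $U(\pi(S'))>U(\pi(S))$.*

*Proof.* Write $\pi=\pi(S)$ and $\pi'=\pi(S')$, and use primes for all quantities belonging to $S'$. Let $g$ be as above, and let $j$ be the pivot.

**Case 1: $j=0$.** Here $\ell_0=\perp$, and $D_0>0$ is the largest $Y$-value in $S$. Staleness and (B.2) give $q^3D_0'>\Delta_0\ge q^3D_0$. Hence $D_0'=Y_a>D_0$ and $h_0'=a$. Block $0$ alone gives $U(\pi')\ge WY_a$, whereas
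$$U(\pi)\le W\Delta_0+2WqD_0<(q^3+2q)WY_a<WY_a.$$

In the other two cases, level $j-1$ is not stale, so $\Delta:=\Delta_{j-1}=\Delta_{j-1}'$ is positive. The digit blocks and active groups of levels less than $j$ are unchanged. So are all default rounds before block $29\cdot2^j$. Levels greater than $j$ use only blocks from $42\cdot2^j$ onward.

**Case 2: $j=g$.** We have $d_j'>d_j$. Before block $29\cdot2^j$, the only change is that one or more digit blocks of level $j$ switch from $\ell_{j-1}$ to $h_{j-1}$. The agent gains at least $Wq_j^{25}\Delta$ from this.

From block $29\cdot2^j$ onward, any round that changes holds a member of $S'_{j-1}$ in both plans. By (B.3), the agent loses at most
$$2Wq_j^{29}D'_{j-1}\le2Wq_j^{27}\Delta<Wq_j^{25}\Delta.$$

**Case 3: $1\le j<g$.** Now $z_j$, $d_j$ and $c_j$ are unchanged. Write $i=i_j$ and $i'=i_j'$.

*The counter decreases.* Consider the last recording of level $j$ before $a$ was appended, and let $n$ be the value of $N_j-|S_j|$ at that time. The value of $D_j$ at that time was $\Delta_j$. Neither the level-$j$ window nor the record of level $j-1$ has changed since then, because either change would have caused level $j$ to be recorded. The set $S_j$ has gained at least the member $a$, so $i'<n$.

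If $i=n$, this shows $i'<i$. If $i<n$, maximality in (B.1) gives $\Delta_j>q_j^{3i+1}\Delta>0$. Then $D_j'\ge\Delta_j>0$, so staleness implies
$$D_j'>q_j^{-3}\Delta_j>q_j^{3i-2}\Delta.$$
By (B.1), again $i'<i$.

*Finer levels matter little.* Define $\tilde\pi$ from $\pi$ by writing $z_j$ in every round from block $29\cdot2^j$ onward that is not in an active group of level at most $j$. Define $\tilde\pi'$ from $\pi'$ in the same way. Each operation alters only rounds from block $42\cdot2^j$ onward, and replaces members of $S_j'$ by $z_j\in S'_j$. By (B.1),
$$|U(\pi)-U(\tilde\pi)|+|U(\pi')-U(\tilde\pi')|\le4Wq_j^{42}D_j'\le4Wq_j^{40+3i'}\Delta.\tag{B.4}$$

*The counter pays more.* The plans $\tilde\pi$ and $\tilde\pi'$ agree outside the groups $G_{j,p}$. Within these groups, each plan has $c_j$ in its active groups and $z_j$ in the others.

Let $w_p=w(G_{j,p})$. This group is an initial segment containing at least a $2^{-p}$ fraction of its block, and group sizes do not increase with $p$. Hence
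$$w_p\ge2^{-p}Wq_j^{29+2p}\ge Wq_j^{29+3p},\qquad w_{p+1}\le w_p/4.$$
Consequently, if $Q\prec Q'$ first differ at $p$, then $\sum_{u\in Q'}w_u-\sum_{u\in Q}w_u\ge w_p/2$.

Suppose that $Y_{c_j}<Y_{z_j}$. The active index set changes from $Q_i$ to $Q_{i'}$. We have $Q_{i'}\prec Q_{i'+1}\preceq Q_i$ and $Q_{i'+1}\subseteq\{0,\dots,i'+3\}$, so the active weight falls by at least $w_{i'+3}/2$. If instead $Y_{c_j}\ge Y_{z_j}$, the active weight rises by $w_{i'}-w_i\ge w_{i'+3}/2$.

Either change favors the agent, and $|Y_{c_j}-Y_{z_j}|\ge\Delta/2$ by the choice of $c_j$. Thus
$$U(\tilde\pi')-U(\tilde\pi)\ge\tfrac14Wq_j^{38+3i'}\Delta.$$
This exceeds the right side of (B.4), since $16q_j^2<1$. $\square$

### B.4 Regret

*Proof of Theorem 3.3.* Every chain gives the agent positive utility, so an optimal agent submits a chain $S\subseteq A$ in round $1$. His later submissions affect only the current round, and all his utilities are positive. He therefore submits $\pi_t(S)$ whenever it is not $\perp$, and $S$ maximizes $U(\pi(S))$ among chains in $A$.

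By Lemma B.2, $S$ cannot be extended. So $X^*$ lies in the level-$J$ window of the last member of $S$. It follows that every outcome in $S_j$ has regret at most $4^{-j}$, for $0\le j\le J$.

The default rounds contribute at most
$$58m+\sum_{j\ge1}29\cdot2^jm\cdot4^{-j}+4^{-J}T\le159m.$$
Level $j$ has $3m$ rounds in digit blocks and at most $2m+\alpha(N)$ rounds in active groups. All of them hold outcomes in $S_{j-1}$. Over all levels, these rounds contribute at most $\frac43\big(5m+\alpha(N)\big)$. The total is at most $166m+2\alpha(N)$. $\square$

## C Proof of Theorem 3.4

The mechanism combines the search of Kleinberg and Leighton (2003) with delays and penalty rounds. As in Zuo (2026), the incentive shrinks with the search interval.

**Mechanism.** Start with $l=0$ and $k=0$. While $2^k<T$, put $k'=\lfloor3k/2\rfloor+1$ and $\tau=l+2^{-k'}$, and run the following cycle.

1. *Probe.* Announce $E_\tau$ for one round. The probe succeeds if an eligible solution is submitted.
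2. *Hold.* Announce $E_l$ for $(k+1)m$ rounds. If the probe failed, announce the empty set instead in the first $\lceil m2^{-k}\rceil$ of these rounds.
3. *Update.* After a success, set $l\gets\tau$. After a failure, set $k\gets k'$.

Once $2^k\ge T$, announce $E_l$ in all remaining rounds.

*Proof.* Outside probes, submissions do not affect the future, so the agent submits an eligible solution whenever he has one.

Suppose that he has an eligible solution at a probe. Let $y=\max\{Y_a:X_a\ge l\}$, and rescale weights so that the first hold round has weight $1$. By succeeding, he gets positive utility in the probe and $y$ in every hold round. If the horizon ends by the end of the hold, this is strictly better than failing.

Otherwise, failing forfeits at least $2^{-k}Wy$ during the hold. Thresholds never fall below $l$, so his total utility after the hold is at most
$$2Wq^{k+1}y<2^{-k}Wy.$$
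Succeeding is again strictly better. Thus a probe succeeds exactly when $X^*\ge\tau$, and $l\le X^*\le l+2^{-k}$ holds throughout.

For each value of $k$, there are at most $2^{k'-k}\le2^{k/2+1}$ successes and one failure. The failed probe and the empty rounds cost at most $2+m2^{-k}$. Every other round costs at most $2^{-k}$. So this value of $k$ contributes
$$2+O\big(m(k+1)2^{-k/2}\big).$$
There are $O(\log\log T)$ values of $k$, and the second terms sum to $O(m)$. The rounds after the search cost at most $2^{-k}T\le1$. $\square$

## D Proof of Theorems 4.1 and 3.1

*Proof of Theorem 4.1.* The lower bound is a discounted version of the two-instance argument in Appendix K of Hajiaghayi et al. (2024); see also Amin et al. (2013). Let $a$ have $(X,Y)=(1/2,1)$, and let $a'$ have $(X,Y)=(1,1/2)$. Suppose that the regret is at most $\rho$ on both $\{a\}$ and $\{a,a'\}$. Put $H=w(\{1,\dots,T\})$.

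On $\{a\}$, the expected number of null outcomes is at most $2\rho$, so the agent's utility is at least $H-2\rho$. On $\{a,a'\}$, the expected number of selections of $a$ is at most $2\rho$, so his utility is at most $H/2+\rho$. Observation 2.1 gives $\rho\ge H/6$. Since
$$H\ge T_\gamma\big(1-e^{-T/T_\gamma}\big)\ge(1-1/e)\min\{T,T_\gamma\},$$
we obtain $\rho\ge\min\{T,T_\gamma\}/10$.

For the upper bound, we may assume $T>m$. Let $W'=w(\{m+1,\dots,T\})<W/2$. If the agent submits nothing in round $1$, always select $\perp$. Otherwise, let $f$ maximize $Y$ and let $b$ maximize $X$ among the submitted solutions. Toss one coin with heads probability
$$\frac{1+X_b}{2}-\frac{W'Y_b}{WY_f}\in[0,1].$$
Fill block $0$ with $f$ after heads and with $\perp$ after tails. Fill all later rounds with $b$. Select the planned solution whenever it is submitted, and $\perp$ otherwise.

An optimal agent follows the plan, and his expected utility is $WY_f(1+X_b)/2$. Adding a solution with a larger $X$-value strictly increases this quantity. So $X_b=X^*$, and the regret is at most $m$. $\square$

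*Proof of Theorem 3.1.* The upper bound follows from Theorem 3.3 and the trivial bound $T$.

For the lower bound, let $\rho$ be the worst-case regret of a deterministic mechanism. If $T\le T_\gamma$, Theorem 4.1 gives $\rho\ge T/10$. Otherwise it gives $\rho\ge T_\gamma/10\ge1/10$. Then $R=\lceil\max\{\rho,T_\gamma,5\}\rceil=O(\rho)$, and Theorem 3.2 yields
$$T_\gamma+\alpha(\min\{K,T\})\le5R+6=O(\rho).\qquad\square$$
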